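\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Resolute refinements that are anonymous or neutral ex ante}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A committee of $h\ge2$ individuals with linear preferences on $n\ge2$ alternatives must pick one winner. Bubboloni and Gori proved that, under a coprimality condition, ties can be broken without losing anonymity within subcommittees, neutrality within subclasses or immunity to the reversal bias. For full anonymity and neutrality their condition is $\gcd(h,n!)=1$. We extend their theorem beyond the coprime case. All the properties are kept at the profiles where they are compatible. Elsewhere one of the two symmetries is required only ex ante: under every symmetric distribution of the profile, either the joint law of an individual's preferences and the winner is the same for all individuals, or all alternatives are equally likely to win. Every anonymous and neutral social choice correspondence has a neutral and ex ante anonymous resolute refinement if and only if $h$ is not a power of a prime at most $n$. Every such correspondence has an anonymous and ex ante neutral one if and only if $\gcd(h,n!)$ divides $(n-1)!$. We also find the exact conditions in the presence of subcommittees, subclasses and immunity to the reversal bias. With three or more subcommittees, ex ante anonymity within subcommittees needs no arithmetical condition.
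\end{abstract}

\section{Introduction}

Suppose that $h\ge 2$ individuals rank $n\ge 2$ alternatives by linear orders, and that they have agreed on a social choice correspondence ({\sc scc}), which assigns a nonempty set of winners to each preference profile. If a single winner is needed, they must also agree on a resolute refinement of that {\sc scc}, in other words on a deterministic way to break its ties. The usual {\sc scc}s are efficient, anonymous and neutral, and many are immune to the reversal bias, meaning that a profile and its reversal never have the same unique winner. One would like the refinement to inherit these properties.

This is seldom possible. By a theorem of Moulin (1983), an efficient, anonymous, neutral and resolute {\sc scc} exists only if $\gcd(h,n!)=1$. Bubboloni and Gori (2016) divide the individuals into subcommittees and the alternatives into subclasses, and ask for symmetry only inside each of them. Their main theorem gives a coprimality condition on the sizes under which every {\sc scc} with those symmetries, possibly immune to the reversal bias, has a resolute refinement of the same kind. For efficient {\sc scc}s the condition is necessary. Bubboloni and Gori (2021) treat arbitrary groups of permutations, as well as social rankings and multiwinner elections, again under coprimality conditions.

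Two approaches to the remaining sizes are close to ours. The first looks for the profiles at which symmetry can be saved. Do\u{g}an and Giritligil (2022) describe the largest domain on which anonymity, neutrality and resoluteness are compatible, and Xia (2022) shows that every anonymous and neutral {\sc scc} has a resolute refinement which is anonymous and neutral wherever that is possible. This gives no guarantee of equal treatment at the other profiles. The second approach asks for equal treatment on average. Ozkes and Sanver (2021) study consequential neutrality, by which all alternatives win at the same number of profiles. For two alternatives, a rule is called unbiased if all individuals have the same influence whenever votes are independent and identically distributed (Bhatnagar, 2020). Dhar, Mittal and Thomas (2026, Theorem 5.1) prove that an unbiased, monotonic, neutral and resolute rule on two alternatives exists exactly when $h$ is not a power of $2$.\footnote{The underlying fact on regular intersecting families goes back to Brace and Daykin; see Ihringer and Kupavskii (2017). A stronger requirement is invariance under a transitive group of permutations of the individuals (Packel, 1980; Bartholdi et al., 2021).}

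In this paper we obtain both kinds of guarantee at once, for any number of alternatives and for refinements of any {\sc scc} having the symmetries in question. A resolute {\sc scc} is called ex ante anonymous if, under every exchangeable distribution of the profile, the joint law of an individual's ranking and the winner does not depend on the individual. All individuals then have the same chance of getting their first choice, the same chance of getting their second choice, and so on. The rule itself uses no lottery and does not depend on the distribution. Ex ante neutrality is defined in the same spirit, and both notions have versions for subcommittees and subclasses.

Theorems \ref{necessary} and \ref{main} determine exactly when the conclusion of Bubboloni and Gori (2016) holds with one of the two symmetries required ex ante. Our refinements retain exact symmetry wherever that is possible, so their theorem is the coprime case of ours. Some weakening outside that case is unavoidable for efficient {\sc scc}s. For a single committee and full neutrality, ex ante anonymity replaces the condition that no prime at most $n$ divides $h$ by the condition that $h$ is not a power of such a prime. With five alternatives and $2\le h\le 100$, for example, the number of admissible values of $h$ rises from $25$ to $87$, and for each $n$ the admissible values have density one. With two subcommittees an obstruction can occur only when both sizes are powers of $2$, and with three or more there is none. We consider only single winners and, on the side of individuals, only the symmetries given by subcommittees.

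As in Bubboloni and Gori (2016), refinements are built one orbit of profiles at a time. The difficulty is that their regularity assumption on stabilizers is no longer available. Our main tool is a map from words over a finite group to the group which is equivariant and independent of each single letter (Proposition \ref{words}). Its construction for one word starts from an idea of Dhar, Mittal and Thomas (2026, Lemmas 4.4 and 4.5), who fix one individual and rotate the others. We carry that idea from two letters to any finite group with an automorphism of order at most two, the automorphism being needed for the reversal bias.

\section{Preliminary notions and facts}

By a power of a prime $\pi$ we mean $\pi^a$ with $a\ge1$. A group acts freely if all its point stabilizers are trivial, and a map is equivariant if it commutes with the actions.

\subsection{Preference profiles and their classes}

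Let $N=\{1,\dots,n\}$ and $H=\{1,\dots,h\}$, with $n,h\ge2$. We identify the set $\mathcal L(N)$ of linear orders on $N$, or rankings, with $S_n$, so that $q(k)$ is the alternative in position $k$ of $q$. The set of profiles is $\mathcal P=\mathcal L(N)^h$. Let $\rho_0\in S_n$ be given by $\rho_0(k)=n+1-k$, and let $\Omega=\{id,\rho_0\}$. An element $g=(\psi,\rho)$ of $S_n\times\Omega$ acts on alternatives, rankings and profiles by
\[
gx=\psi(x),\qquad gq=\psi q\rho,\qquad (gp)_i=gp_i.
\]
We write $\psi$ for $(\psi,id)$ and $p^r$ for the reversed profile $(id,\rho_0)p$. The group $S_n$ acts freely on $\mathcal L(N)$.

Throughout the paper we fix a partition $Y=\{Y_j\}_{j=1}^s$ of $H$ into {\it subcommittees} and two subgroups $W\le S_n$ and $R\le\Omega$. We set
\[
h_j=|Y_j|,\qquad \delta=\gcd(h_1,\dots,h_s).
\]
The orbits of $W$ on $N$ are the {\it subclasses}. In Bubboloni and Gori (2016, Theorem 8), $W$ consists of all the permutations that preserve each set of a given partition of $N$. Here $W$ is arbitrary.

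Let $V(Y)$ be the group of permutations of $H$ that preserve each $Y_j$. It acts on $\mathcal P$ by permuting components, and we call its orbits {\it classes}. A class is determined by its {\it multiplicities} $m_j(q)=|\{i\in Y_j:p_i=q\}|$. The group $S_n\times\Omega$ permutes the classes. For a class $A$, we denote by $A^r$ its reversal and by $WA$ the set of classes $\{\psi A:\psi\in W\}$. With $U=V(Y)\times W\times R$, the $U$-orbit containing $A$ is the union of the classes $gA$ for $g\in W\times R$.

\subsection{Social choice correspondences}

A {\sc scc} $C$ assigns to each $p\in\mathcal P$ a nonempty set $C(p)\subseteq N$. A {\it resolute refinement} of $C$ is a function $f:\mathcal P\to N$ with $f(p)\in C(p)$ for all $p$, regarded as a {\sc scc} with singleton values. We say that $C$ is
\begin{itemize}
\item[-] {\it $Y$-anonymous} if it is constant on each class $A$, in which case its value there is denoted by $C(A)$;
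\item[-] {\it $W$-neutral} if $C(\psi p)=\psi C(p)$ for all $\psi\in W$ and all $p$;
\item[-] {\it immune to the reversal bias} if $C(p^r)\ne C(p)$ whenever $|C(p)|=1$;
\item[-] {\it $R$-immune} if $R=\{id\}$ or $C$ is immune to the reversal bias;
\item[-] {\it $U$-consistent} if it is $Y$-anonymous, $W$-neutral and $R$-immune.
\end{itemize}
The prefixes $Y$ and $W$ are dropped when $Y=\{H\}$ and $W=S_n$, respectively. These definitions also make sense on a single $U$-orbit. A $U$-orbit is {\it unobstructed} for $C$ if the restriction of $C$ to it has a $U$-consistent resolute refinement.

Let $Par(p)$ be the set of alternatives to which no alternative is unanimously preferred. A {\sc scc} $C$ is {\it efficient} if $C(p)\subseteq Par(p)$ for all $p$. Let $Top(p)=\{p_i(1):i\in H\}$, so that $Top$ is efficient. Both $Par$ and $Top$ are anonymous and neutral. Either of them equals $\{x\}$ only if everybody ranks $x$ first, so both are immune to the reversal bias.

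\subsection{Ex ante anonymity and ex ante neutrality}

A function $f:\mathcal P\to N$ is {\it ex ante $Y$-anonymous} if the pairs $(p_i,f(p))$ and $(p_{i'},f(p))$ have the same law whenever $i$ and $i'$ are in the same subcommittee and $p$ is a random profile with a $V(Y)$-invariant law. It is {\it ex ante $W$-neutral} if $\Pr[f(p)=x]=\Pr[f(p)=y]$ whenever $x$ and $y$ are in the same subclass and $p$ has a $W$-invariant law. These properties follow from $Y$-anonymity and $W$-neutrality, respectively.

A function on a finite set of tuples is called {\it blind} if, for a uniformly random tuple in the set, its value is independent of each single entry of the tuple. Any function of a blind function is blind.

\begin{lemma}\label{local}
Let $f:\mathcal P\to N$.
\begin{itemize}
\item[(i)] $f$ is ex ante $Y$-anonymous if and only if it is blind on every class.
\item[(ii)] Let $f$ be $Y$-anonymous. Then $f$ is ex ante $W$-neutral if and only if, for every class $A$, alternatives in the same subclass are selected on the same number of classes of $WA$.
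\end{itemize}
\end{lemma}

\begin{proof}
(i) The $V(Y)$-invariant laws are the mixtures of the uniform laws on classes, so we may take $p$ uniform in a class. For $i\in Y_j$ we then have $\Pr[p_i=q]=m_j(q)/h_j$, and hence blindness is sufficient. Conversely,
\[
\sum_{i\in Y_j}\Pr[p_i=q,\ f(p)=x]=m_j(q)\Pr[f(p)=x].
\]
If the summands are equal, each of them is $\Pr[p_i=q]\Pr[f(p)=x]$.

(ii) The $W$-invariant laws are the mixtures of the laws of $\psi p$, with $p$ fixed and $\psi$ uniform in $W$. If $p\in A$, the class of $\psi p$ is uniform in $WA$.
\end{proof}

\subsection{Balanced words}

Let $Q$ be a set of size $d$ and let $v=du$ with $u\ge1$. We denote by $B(Q;v)$ the set of {\it balanced words}, namely the $w\in Q^v$ in which each letter occurs $u$ times. We also set $B(Q;v_1,\dots,v_k)=B(Q;v_1)\times\dots\times B(Q;v_k)$. The entries of an element of this product are the single letters of its $k$ words, and permutations of $Q$ act on it letter by letter.

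The size of $B(Q;du)$ is $M(d,u)=(du)!/(u!)^d$. Let $\pi$ be a prime and let $\sigma_\pi(u)$ be the sum of the digits of $u$ in base $\pi$. By Legendre's formula the exponent of $\pi$ in $u!$ is $(u-\sigma_\pi(u))/(\pi-1)$. Hence
\begin{equation}\label{legendre}
\mbox{the exponent of $\pi$ in $M(\pi^a,u)$ is }\ \frac{\pi^a-1}{\pi-1}\,\sigma_\pi(u).
\end{equation}

\section{The problem and the main results}

In our notation, the result to be extended reads as follows (Bubboloni and Gori, 2016, Theorems 7 and 8).

\begin{theorem}\label{BG}
Let $W$ be the group of all permutations preserving each set of a partition of $N$. Every $U$-consistent {\sc scc} has a $U$-consistent resolute refinement if and only if
\begin{equation}\label{coprime}
\gcd(\delta,|W||R|)=1.
\end{equation}
If \eqref{coprime} fails, then $Par$ has no such refinement.
\end{theorem}

\noindent{\bf Main problem.} {\it Determine the triples $(Y,W,R)$ for which every $U$-consistent {\sc scc} has a resolute refinement with the same properties, when either $Y$-anonymity or $W$-neutrality is required only ex ante.}

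\vspace{2mm}

The answer involves two conditions. We call $(Y,W,R)$ {\it exceptional} if one of the following holds:
\begin{itemize}
\item[(E1)] $s=1$ and $h$ is a power of a prime dividing $|W||R|$;
\item[(E2)] $s=2$, both $h_1$ and $h_2$ belong to $\{2,4,8,\dots\}$, and $|W||R|$ is even.
\end{itemize}
The second condition is
\begin{equation}\label{second}
\gcd(\delta,|R|)=1\quad\mbox{and}\quad \gcd(\delta,|W|)\mbox{ divides }\frac{|W|}{|Z|}\mbox{ for every subclass }Z.
\end{equation}
If \eqref{coprime} holds, then $(Y,W,R)$ is not exceptional and \eqref{second} holds. We begin with necessity.

\begin{theorem}\label{necessary}
\begin{itemize}
\item[(i)] If $(Y,W,R)$ is exceptional, then $Top$ has no resolute refinement that is ex ante $Y$-anonymous, $W$-neutral and $R$-immune. If in addition $R=\{id\}$ or $|W|$ is even, then $Par$ has none either.
\item[(ii)] If \eqref{second} fails, then $Par$ has no resolute refinement that is $Y$-anonymous, ex ante $W$-neutral and $R$-immune.
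\end{itemize}
\end{theorem}

\begin{proof}
(i) All the $h_j$ are powers of a prime $\pi$ dividing $|W||R|$. If $\pi$ divides $|W|$, choose $g\in W$ of order $\pi$ and a ranking $q$ whose first $\pi$ positions are filled by the elements of a $\pi$-cycle of $g$. Otherwise $\pi=2$, $R=\Omega$ and $|W|$ is odd; we then take $g=(id,\rho_0)$ and any $q$. In both cases the rankings $g^aq$, for $a\in\mathbb Z_\pi$, have distinct first alternatives. Label by $a$ both $g^aq$ and its first alternative.

Let $A$ be the class in which each $g^aq$ occurs $h_j/\pi$ times in $Y_j$, for every $j$. Then $Top(A)$ is the set of labelled alternatives. When $\pi$ divides $|W|$, everybody ranks these above all others, so that $Par(A)=Top(A)$. By Lemma \ref{local}, a refinement as in the statement would give a blind map
\[
\tau:B(\mathbb Z_\pi;h_1,\dots,h_s)\to\mathbb Z_\pi
\]
whose value increases by $1$ when $1$ is added to all the letters. The last property comes from $W$-neutrality in the first case and from immunity to the reversal bias in the second. In particular, $\tau$ is uniformly distributed. By \eqref{legendre}, the exponent of $\pi$ in each $|B(\mathbb Z_\pi;h_j)|$ is exactly $1$.

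In case (E1), the event that $\tau(w)=0$ and $w_1=0$ has probability $1/\pi^2$. Thus $\pi^2$ divides $|B(\mathbb Z_\pi;h)|$, a contradiction.

In case (E2), write the letters and the values of $\tau$ as $\pm1$, so that $\tau(-w,-w')=-\tau(w,w')$. Let $E$ and $E'$ be the sets of balanced words of lengths $h_1$ and $h_2$ that start with $+1$. Both have odd size. Since $\tau$ is independent of $w_1$ and of $w'_1$,
\[
0=\sum_{(w,w')}\tau(w,w')(w_1+w'_1)=4\sum_{(w,w')\in E\times E'}\tau(w,w').
\]
The last sum has an odd number of terms $\pm1$, a contradiction.

(ii) Suppose that $R=\Omega$ and $\delta$ is even. The class in which half of each subcommittee reports $q$ and half reports $q\rho_0$ is its own reversal. Thus no $Y$-anonymous function is immune to the reversal bias.

Otherwise there are a subclass $Z$ and a prime power $e$ that divides $\gcd(\delta,|W|)$ but not $|W|/|Z|$. By Sylow's theorem, $W$ has a subgroup $\Gamma$ of order $e$. Let $q$ rank the elements of $Z$ above all others, and let $A$ be the class in which each ranking of $\Gamma q$ occurs $h_j/e$ times in $Y_j$. The stabilizer of $A$ in $W$ is $\Gamma$, so $WA$ has $|W|/e$ classes. On all of them $Par$ is contained in $Z$. By Lemma \ref{local}, a refinement as in the statement would force $|Z|$ to divide $|W|/e$, against the choice of $e$.
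\end{proof}

Our main result says that there are no other obstructions. It is proved in Section \ref{proof-main}, using the theory of Section \ref{theory}.

\begin{theorem}\label{main}
Let $C$ be a $U$-consistent {\sc scc}.
\begin{itemize}
\item[(i)] If $(Y,W,R)$ is not exceptional, then $C$ has a resolute refinement that is ex ante $Y$-anonymous, $W$-neutral and $R$-immune.
\item[(ii)] If \eqref{second} holds, then $C$ has a resolute refinement that is $Y$-anonymous, ex ante $W$-neutral and $R$-immune.
\item[(iii)] In both cases the refinement can be chosen to be $U$-consistent on every $U$-orbit that is unobstructed for $C$. If \eqref{coprime} holds, all $U$-orbits are unobstructed.
\end{itemize}
\end{theorem}

By (iii), Theorem \ref{main} contains the existence part of Theorem \ref{BG}. The first assertion of (iii) is the analogue of the optimality property of Xia (2022). Note that (i) applies to every partition with $s\ge3$. Taking $Y=\{H\}$ and $W=S_n$ in Theorems \ref{necessary} and \ref{main} gives two counterparts of Moulin's theorem.

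\begin{corollary}\label{full}
Let $C$ be anonymous and neutral [and immune to the reversal bias].
\begin{itemize}
\item[(i)] If $h$ is not a power of a prime at most $n$, then $C$ has a resolute refinement that is ex ante anonymous and neutral [and immune to the reversal bias].
\item[(ii)] If $\gcd(h,n!)$ divides $(n-1)!$ [and $h$ is odd], then $C$ has a resolute refinement that is anonymous and ex ante neutral [and immune to the reversal bias].
\end{itemize}
If $C$ is efficient, the converses of (i) and (ii) also hold.
\end{corollary}

\section{General theory}\label{theory}

\subsection{Blind maps on balanced words}

\begin{proposition}\label{words}
Let $Q$ be a group of order $d$, let $\theta$ be an automorphism of $Q$ with $\theta^2=id$, and let $v_1,\dots,v_k$ be positive multiples of $d$. Assume one of the following:
\begin{itemize}
\item[(a)] $d$ is neither a prime nor $4$;
\item[(b)] some $v_j$ is not a prime power;
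\item[(c)] $k\ge3$;
\item[(d)] $k=2$ and $d$ is an odd prime.
\end{itemize}
Then there is a blind map $\tau:B(Q;v_1,\dots,v_k)\to Q$ that commutes with $\theta$ and with all left translations of $Q$.
\end{proposition}

\begin{proof}
We may assume $d\ge2$. The first letters $a_1,\dots,a_k$ of the $k$ words are independent and uniform in $Q$. In case (c) take $\tau=a_1a_2^{-1}a_3$. In case (d) identify $Q$ with $\mathbb Z_d$ and take $\tau=(a_1+a_2)/2$. Both maps commute with $\theta$ and with left translations. Both remain uniform after conditioning on any one of the words, so they are blind.

In cases (a) and (b) we let $\tau$ depend on a single word, whose length in case (b) is not a prime power. Since the words are independent, we may assume $k=1$. Write $v=v_1=du$ and $M=M(d,u)$.

\vspace{1mm}
\noindent{\it Step 1: $d^2$ divides $M$, and $2d^2$ divides $M$ if $d\ge4$ is even.}

Suppose that $d>4$ is composite. The group of all permutations of $Q$ acts freely on $B(Q;v)$, so $d!$ divides $M$; moreover $d$ divides $(d-1)!$. If $d\ge6$ is even, then $2$, $d/2$ and $d-2$ are distinct factors of $(d-1)!$, and their product is a multiple of $2d$.

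Suppose instead that $d$ is a prime $\pi$, or that $d=4$ and $\pi=2$. Then $v$ is not a power of $\pi$, so $\sigma_\pi(u)\ge2$. By \eqref{legendre}, $M$ is divisible by $\pi^2$ in the first case and by $2^6$ in the second.

\vspace{1mm}
\noindent{\it Step 2: necklaces.}

Let $B_1$ be the set of the $M/d$ balanced words with $w_1=1$. The cyclic group of order $v-1$ acts on $B_1$ by rotating the positions $2,\dots,v$. In those positions the letter $1$ occurs $u-1$ times and every other letter occurs $u$ times. The order of a rotation fixing a word divides both numbers, so the action is free. Call its orbits {\it necklaces}. As $d$ and $v-1$ are coprime, Step 1 shows that there are $d\nu$ necklaces, where
\[
\nu=\frac{M}{d^2(v-1)}
\]
is an integer, which is even if $d\ge4$ is even. The automorphism $\theta$ permutes the necklaces.

\vspace{1mm}
\noindent{\it Step 3: there is a map $c$ from the necklaces to $Q$ that commutes with $\theta$ and takes each value $\nu$ times.}

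This is clear if $\theta=id$. Let $\theta\ne id$, so that $d\ge3$.

Suppose first that $\theta$ fixes no necklace. Then $d\nu$ is even. Hence $\nu$ is even if $d$ is odd, and by Step 2 it is also even if $d$ is even. The necklaces form $d\nu/2$ pairs exchanged by $\theta$. Send $\nu/2$ pairs to each letter fixed by $\theta$. To each two-element set $\{a,\theta(a)\}$ assign $\nu$ pairs, each mapped bijectively onto it. This defines $c$.

Suppose now that $\theta$ fixes some necklace, and let $w$ be any word in a fixed necklace. Then $\theta w$ is a rotation of $w$. That rotation is nontrivial because $\theta$ moves some letter, and its square is trivial because the action is free. Thus $v-1=2\ell$ for an integer $\ell$, and
\begin{equation}\label{half}
w_{i+\ell}=\theta(w_i)\qquad\mbox{for }2\le i\le\ell+1.
\end{equation}
In particular $d$ and $u$ are odd. By \eqref{half}, a letter fixed by $\theta$ occurs an even number of times in the positions $2,\dots,v$. So $1$ is the only fixed letter. Moreover $v\ge9$, since $v\in\{3,5,7\}$ would give $d=v$, against both (a) and (b).

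Reveal the letters of a uniform word of $B_1$ in the positions $2$, $2+\ell$, $3$, $3+\ell$, in this order. We see that \eqref{half} has probability at most
\[
\frac{u}{v-2}\cdot\frac{u}{v-4}\le\frac1d,
\]
where the inequality holds because $du^2\le v^2/3\le(v-2)(v-4)$ for $v\ge9$. Hence at most $\nu$ necklaces are fixed, and at least $(d-1)\nu/2$ pairs are exchanged by $\theta$. Assign $\nu$ pairs to each of the $(d-1)/2$ two-element sets $\{a,\theta(a)\}$ as before, and send the remaining $\nu$ necklaces to $1$.

\vspace{1mm}
\noindent{\it Step 4: the map $\tau$.}

Regard $c$ as a function on $B_1$ and set
\[
\tau(w)=w_1\,c(w_1^{-1}w).
\]
This map commutes with left translations and with $\theta$. For uniform $w$, the letter $w_1$ and the word $w'=w_1^{-1}w$ are independent, and $w'$ is uniform in $B_1$. Let $i\ge2$. The law of $w'_i$ is the same on every necklace, so the uniform variable $c(w')$ is independent of $w'_i$. Therefore $\tau(w)$ is uniform conditionally on $(w_1,w_i)$. It follows that $\tau$ is blind.
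\end{proof}

\subsection{The stabilizer of a class}

For the rest of Section \ref{theory}, fix a $U$-consistent {\sc scc} $C$ and a class $A$ with multiplicities $m_j$. Let $D$ be the set of rankings that occur in $A$, and put
\[
X=C(A),\qquad K=\{g\in W\times R:gA=A\},\qquad \Gamma=K\cap W.
\]
The subgroup $\Gamma$ is normal in $K$, of index $1$ or $2$, and each $m_j$ is constant on the $K$-orbits of $D$. Since $\Gamma$ acts freely on $D$,
\begin{equation}\label{order}
|\Gamma|\mbox{ divides }\gcd(\delta,|W|).
\end{equation}
An element of $K\setminus\Gamma$ is called a {\it mirror} if it fixes some ranking in $D$.

\begin{lemma}\label{mirror}
\begin{itemize}
\item[(i)] The sets $X$ and $C(A^r)$ are $\Gamma$-invariant, and $\kappa C(A^r)=X$ for every $\kappa\in K\setminus\Gamma$.
\item[(ii)] If $R=\Omega$, there are $x\in X$ and $x'\in C(A^r)$ with $x\ne x'$.
\item[(iii)] Let $\kappa$ be a mirror fixing $q\in D$. Then $\kappa$ has order $2$, it fixes at most one alternative, and the stabilizer of $q$ in $K$ is $\{1,\kappa\}$. Moreover $\kappa x\ne x$ for some $x\in X$.
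\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $W$-neutrality, since $\Gamma$ fixes $A$ and $A^r$, and $(\psi,\rho_0)\in K$ means $\psi A^r=A$. Part (ii) holds because $X$ and $C(A^r)$ are not the same singleton.

For (iii), let $\kappa=(\psi,\rho_0)$. From $\psi q\rho_0=q$ we get $\psi=q\rho_0q^{-1}$, which is an involution with at most one fixed point. The stabilizer of $q$ meets $\Gamma$ trivially, so it has order $2$. If $\kappa$ fixed every element of $X$, then $X$ would be a singleton equal to $\kappa^{-1}X=C(A^r)$, against (ii).
\end{proof}

An action of a group on a finite group $Q$ is called {\it affine} if it is transitive and there is an automorphism $\theta$ of $Q$, with $\theta^2=id$, such that each element acts as $a\mapsto ba$ or as $a\mapsto b\,\theta(a)$ for some $b\in Q$.

\begin{lemma}\label{transfer}
Assume that $(Y,W,R)$ is not exceptional. Let $L\le K$ act affinely on $Q$, and suppose that the stabilizer in $L$ of each $q\in D$ fixes some point of $Q$. Then there is a blind $L$-equivariant map from $A$ to $Q$.
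\end{lemma}

\begin{proof}
Send a representative of each $L$-orbit of $D$ to a point of $Q$ fixed by its stabilizer. This extends to an equivariant map $\lambda:D\to Q$. Let $d=|Q|$. By transitivity, the sum of $m_j$ over $\lambda^{-1}(a)$ is the same for all $a\in Q$, so it equals $h_j/d$. Applying $\lambda$ to each component thus gives an $L$-equivariant map
\[
\Lambda:A\to B(Q;h_1,\dots,h_s).
\]

The number $d$ divides every $h_j$. It also divides $|L|$, and hence $|W||R|$. If none of the assumptions of Proposition \ref{words} held, then $d$ and all the $h_j$ would be powers of one prime $\pi$, with $s=1$, or with $s=2$ and $\pi=2$. The triple would be exceptional. So the proposition provides a blind $L$-equivariant map $\tau:B(Q;h_1,\dots,h_s)\to Q$. We show that $\tau\circ\Lambda$ is blind.

Let $p$ be uniform in $A$ and let $w=\Lambda(p)$. The map $\Lambda$ commutes with $V(Y)$, which is transitive on its codomain, so $w$ is uniform. Given $w$, the members of $Y_j$ with the same letter are exchangeable. Thus, for $i\in Y_j$ and $q\in D$, the probability of $p_i=q$ given $w$ is $\beta=d\,m_j(q)/h_j$ if $w_i=\lambda(q)$, and $0$ otherwise. Hence
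\begin{align*}
\Pr[p_i=q,\ \tau(w)=a]&=\beta\Pr[w_i=\lambda(q),\ \tau(w)=a]\\
&=\beta\Pr[w_i=\lambda(q)]\Pr[\tau(w)=a]\\
&=\Pr[p_i=q]\Pr[\tau(w)=a].\qedhere
\end{align*}
\end{proof}

\subsection{Existence of ex ante anonymous refinements}

\begin{proposition}\label{anon}
If $(Y,W,R)$ is not exceptional, then the restriction of $C$ to the $U$-orbit containing $A$ has a $W$-neutral and $R$-immune resolute refinement that is blind on each class.
\end{proposition}

\begin{proof}
Lemma \ref{transfer}, applied to $\Gamma$ acting on itself by left translations, gives a blind $\Gamma$-equivariant map $\tau_0:A\to\Gamma$.

\vspace{1mm}
\noindent{\it Case 1: $K=\Gamma$.}

Choose $x\in X$. If $R=\Omega$, choose it together with $x'$ as in Lemma \ref{mirror}(ii); in this situation $A^r\notin WA$. For $p\in A$ and $\psi\in W$ set
\[
f(\psi p)=\psi\tau_0(p)x\qquad\mbox{and, if $R=\Omega$,}\qquad f(\psi p^r)=\psi\tau_0(p)x'.
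\]
If $\psi p=\psi'p'$ with $p,p'\in A$, then $\psi^{-1}\psi'\in\Gamma$, so $f$ is well defined by the equivariance of $\tau_0$. It refines $C$ by Lemma \ref{mirror}(i). By construction it is $W$-neutral, $R$-immune and blind on each class.

\vspace{1mm}
In the remaining cases $K\ne\Gamma$, so that $R=\Omega$ and $A^r\in WA$. It suffices to find a blind map $f:A\to X$ and one element $\kappa\in K\setminus\Gamma$ such that
\begin{equation}\label{goal}
f(\gamma p)=\gamma f(p)\quad\mbox{and}\quad f(\kappa p)\ne\kappa f(p)\qquad\mbox{for all }p\in A,\ \gamma\in\Gamma.
\end{equation}
Indeed, by the first condition $f$ extends to a $W$-neutral refinement on the $U$-orbit, blind on each class. If $\kappa=(\psi,\rho_0)$, then $f(\kappa p)=\psi f(p^r)$. So the second condition says that $f(p^r)\ne f(p)$ for $p\in A$, and $W$-neutrality extends this to the whole orbit.

\vspace{1mm}
\noindent{\it Case 2: $K\ne\Gamma$ and there is no mirror.}

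Now $K$ acts freely on $D$, so Lemma \ref{transfer} gives a blind $K$-equivariant map $\tau:A\to K$. Take $x,x'$ as in Lemma \ref{mirror}(ii), and let
\[
f(p)=\begin{cases}\tau(p)x&\mbox{if }\tau(p)\in\Gamma,\\ \tau(p)x'&\mbox{otherwise.}\end{cases}
\]
The values lie in $X$ by Lemma \ref{mirror}(i). For $\kappa\in K\setminus\Gamma$, one of $f(\kappa p)$ and $\kappa f(p)$ is $\kappa\tau(p)x$ and the other is $\kappa\tau(p)x'$. Thus \eqref{goal} holds.

\vspace{1mm}
If $\kappa$ is a mirror, then $K=\Gamma\rtimes\langle\kappa\rangle$. It acts affinely on $\Gamma$, with $\Gamma$ acting by left translations and $\kappa$ by conjugation. Denote $\Gamma$ with this action by $Q_\kappa$. If $\kappa$ fixes $q\in D$, then $a\mapsto aq$ is a $K$-equivariant bijection from $Q_\kappa$ to the $K$-orbit of $q$. To obtain \eqref{goal} it is enough to find
\begin{equation}\label{enough}
\mbox{a blind $K$-equivariant map }\tau:A\to Q_\kappa\mbox{ for some mirror }\kappa.
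\end{equation}
In fact, choose $x\in X$ with $\kappa x\ne x$ and put $f(p)=\tau(p)x$. Then $f$ is blind and $\Gamma$-equivariant, and $f(\kappa p)=\kappa\tau(p)\kappa^{-1}x\ne\kappa\tau(p)x=\kappa f(p)$.

\vspace{1mm}
\noindent{\it Case 3: there is a mirror $\kappa$, and all mirrors are conjugate in $K$.}

Since $\kappa$ fixes $1\in Q_\kappa$, every mirror fixes a point of $Q_\kappa$. By Lemma \ref{mirror}(iii), Lemma \ref{transfer} applies with $L=K$ and gives \eqref{enough}.

\vspace{1mm}
\noindent{\it Case 4: there are mirrors $\kappa_1$ and $\kappa_2$ that are not conjugate in $K$.}

By Sylow's theorem $|\Gamma|$ is even. For $b\in\{1,2\}$, let $\kappa_b$ fix $q_b\in D$, and let $D_b=Kq_b=\Gamma q_b$. The orbits $D_1$ and $D_2$ are distinct, because their point stabilizers are not conjugate.

The {\it pattern} of $p\in A$ is the list $(Kp_i)_{i\in H}$. A pattern divides $H$ into {\it blocks}: two individuals are in the same block if they have the same subcommittee and the same $K$-orbit. The profiles of $A$ with a given pattern form a $K$-invariant set. This set is the product, over the blocks, of the sets of balanced words on the corresponding orbits. A map on $A$ is blind provided that its law, conditionally on the pattern and on any one $p_i$, is always the same.

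Suppose that $|\Gamma|\ge6$. For each pattern choose a block whose orbit is $D_1$, identify $D_1$ with $Q_{\kappa_1}$, and apply Proposition \ref{words}(a) to the word of that block. The resulting map $\tau:A\to Q_{\kappa_1}$ is $K$-equivariant. Given the pattern, it is uniform by equivariance and independent of each $p_i$. So \eqref{enough} holds.

We are left with $|\Gamma|\in\{2,4\}$. Choose $x\in X$ with $\kappa_1x\ne x$, and let $O=\Gamma x\subseteq X$. If $\kappa_1O\ne O$, these two $\Gamma$-orbits are disjoint, and $f(p)=\tau_0(p)x$ satisfies \eqref{goal} with $\kappa=\kappa_1$. Assume then that $\kappa_1O=O$. Now $O$ is $K$-invariant and $|O|\in\{2,4\}$. A mirror is an involution fixing at most one alternative, so by parity it fixes no point of $O$.

Let $|O|=2$. For $y\in O$, define $g*y$ to be $gy$ if $g\in\Gamma$, and the element of $O$ other than $gy$ if $g\in K\setminus\Gamma$. This is a transitive action of $K$, and it is affine once $O$ is identified with $\mathbb Z_2$. All mirrors act trivially. Lemma \ref{transfer} gives a blind map $f:A\to O$ with $f(gp)=g*f(p)$, which implies \eqref{goal}.

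Finally, let $|O|=4$. Then $|K|=8$ and $\Gamma$ acts freely on $O$, so the stabilizer of $x$ in $K$ is $\{1,\eta\}$ with $\eta\notin\Gamma$. Having a fixed point in $O$, the involution $\eta$ is not conjugate to a mirror. The four elements of $K\setminus\Gamma$ therefore form at least three conjugacy classes, and at least two of them are central. So the centre of $K$ has order at least $4$, and $K$ is abelian. The elements $t_1=\eta\kappa_1$ and $t_2=\eta\kappa_2$ are distinct involutions of $\Gamma$. We may thus identify $\Gamma$ with the additive group of the field $\mathbb F_4$.

Identify $O$, $D_1$ and $D_2$ with $\mathbb F_4$ through $\gamma\mapsto\gamma x$, $\gamma\mapsto\gamma q_1$ and $\gamma\mapsto\gamma q_2$. Then $\eta$ acts trivially on $O$, and it acts on $D_b$ as the translation by $t_b$. The equation $\alpha t_1+(1+\alpha)t_2=0$ has only one solution $\alpha$, so we can choose $\alpha\in\mathbb F_4\setminus\{0,1\}$ that does not satisfy it. For each pattern choose individuals $i_1$ and $i_2$ whose orbits are $D_1$ and $D_2$, and set
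\[
f(p)=\alpha\,p_{i_1}+(1+\alpha)\,p_{i_2}\in O.
\]
This map is $\Gamma$-equivariant, and
\[
f(\eta p)=f(p)+\alpha t_1+(1+\alpha)t_2\ne f(p)=\eta f(p).
\]
So \eqref{goal} holds with $\kappa=\eta$. The individuals $i_1$ and $i_2$ are in different blocks, and any individual $i$ lies outside at least one of those two blocks. As both coefficients are nonzero, $f(p)$ is uniform in $O$ given the pattern and $p_i$. Hence $f$ is blind.
\end{proof}

\subsection{Existence of ex ante neutral refinements}

We use a standard consequence of the integrality of maximum flows.

\begin{lemma}\label{flow}
Let $W$ act transitively on finite sets $I$ and $Z$, and let $O_i\subseteq Z$, for $i\in I$, satisfy $O_{\psi i}=\psi O_i$ for all $\psi\in W$. Let $e$ be an integer such that $1\le e\le|O_i|$ and $|Z|$ divides $e|I|$. Then there are sets $T_i\subseteq O_i$ of size $e$ such that each $z\in Z$ lies in $T_i$ for exactly $e|I|/|Z|$ indices $i$.
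\end{lemma}

\begin{proof}
Join a source to each $i$ with capacity $e$, each $i$ to each $z\in O_i$ with capacity $1$, and each $z$ to a sink with capacity $e|I|/|Z|$. By transitivity, the $O_i$ have equal sizes and every $z$ lies in equally many of them. So sending $e/|O_i|$ along each middle arc gives a flow that saturates all arcs at the source and at the sink. An integral flow of the same value defines the sets $T_i$.
\end{proof}

\begin{proposition}\label{neut}
If \eqref{second} holds, then the restriction of $C$ to the $U$-orbit containing $A$ has a $Y$-anonymous and $R$-immune resolute refinement that satisfies the counting condition of Lemma \ref{local}(ii) for each class of that orbit.
\end{proposition}

\begin{proof}
We assign a winner to each class. By \eqref{second} and \eqref{order}, the size of every subclass divides $|WA|=|W|/|\Gamma|$. Hence, for any $x\in X$, Lemma \ref{flow} applies to
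\begin{equation}\label{data}
I=WA,\qquad Z=Wx,\qquad O_{\psi A}=\psi O,\quad\mbox{where }O=\Gamma x.
\end{equation}
Here $O_{\psi A}\subseteq C(\psi A)$. If $R=\{id\}$, the choice $e=1$ completes the proof. Assume from now on that $R=\Omega$, so that some $h_j$ is odd.

Let $K=\Gamma$, so that $WA$ and $WA^r$ are disjoint. Take $x,x'$ as in Lemma \ref{mirror}(ii). If $\Gamma x\ne\Gamma x'$, apply Lemma \ref{flow} with $e=1$ to \eqref{data}, and separately to the same data built from $A^r$ and $x'$. The winners of $\psi A$ and $\psi A^r$ lie in the disjoint sets $\psi\Gamma x$ and $\psi\Gamma x'$, so they differ. If $\Gamma x=\Gamma x'$, then $|O|\ge2$ and we apply the lemma to \eqref{data} with $e=2$. The sets $T_i$ are the edges of a multigraph on $Z$ which is regular of even degree $2|I|/|Z|$. Orient the edges along an Euler tour of each component. Select the tail of $T_{\psi A}$ on $\psi A$ and its head on $\psi A^r$. Each $z\in Z$ then wins on $|I|/|Z|$ classes of $WA$, and on as many classes of $WA^r$.

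Let $K\ne\Gamma$. By \eqref{order}, $|\Gamma|$ is odd, so $K\setminus\Gamma$ contains an involution $\kappa$. It preserves a function $m_j$ with odd sum, so it fixes some ranking of $D$ and is a mirror. Choose $x\in X$ with $\kappa x\ne x$ and consider \eqref{data}. We have $A^r\in WA$ and $O_{\psi A^r}=\psi\kappa O$. If $\kappa O\ne O$, these two $\Gamma$-orbits are disjoint and $e=1$ works. If $\kappa O=O$, then $|O|\ge2$, and each class has the same set $O_i$ as its reversal. No class is its own reversal, since that would make every $h_j$ even. Apply Lemma \ref{flow} with $e=2$ to the set of the $|WA|/2$ pairs $\{\psi A,\psi A^r\}$. For each pair, give one of the two chosen alternatives to each of its two classes.
\end{proof}

\section{Applications}

\subsection{Proof of Theorem \ref{main}}\label{proof-main}

By Lemma \ref{local}, every property required in Theorem \ref{main} can be checked separately on each $U$-orbit. On each unobstructed orbit take a $U$-consistent resolute refinement, which satisfies both conditions of Lemma \ref{local} there. On each of the other orbits use Proposition \ref{anon} for (i) and Proposition \ref{neut} for (ii). This proves (i), (ii) and the first assertion of (iii).

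Assume now \eqref{coprime}, and let $A$ be any class. By \eqref{order}, $\Gamma$ is trivial. If $K=\Gamma$, the function built in Case 1 of Proposition \ref{anon} is constant on classes. Otherwise $|K|=2$ and some $h_j$ is odd, so the nontrivial element $\kappa$ of $K$ is a mirror. Case 3 then applies with $|Q_\kappa|=1$, and the function is again constant on classes. Thus every $U$-orbit is unobstructed. \qed

\subsection{Classical {\sc scc}s and monotonicity}

The Pareto, Borda, Copeland, Kemeny and Minimax {\sc scc}s are efficient, anonymous and neutral, and the first four are immune to the reversal bias (Bubboloni and Gori, 2016, Propositions 1 and 2). Corollary \ref{full} therefore gives necessary and sufficient conditions for each of the five, and its bracketed version does so for the first four.

A resolute {\sc scc} is monotonic if the winner still wins after one individual moves it upward, all else being unchanged. Every resolute refinement of the Borda {\sc scc} is monotonic, since such a move raises the score of the winner and of no other alternative. Corollary \ref{full}(i) then yields the following.

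\begin{corollary}\label{mono}
There is a resolute {\sc scc} that is efficient, monotonic, neutral, immune to the reversal bias and ex ante anonymous if and only if $h$ is not a power of a prime at most $n$.
\end{corollary}

Let $n=2$. A monotonic and neutral resolute rule is ex ante anonymous exactly when, for each $k$, all individuals belong to the same number of winning coalitions of size $k$. By Dhar, Mittal and Thomas (2026, Proposition 2.2) this is unbiasedness. So the case $n=2$ of Corollary \ref{mono} is their Theorem 5.1.

\subsection{Six individuals and three alternatives}

Let $h=6$, $n=3$, $Y=\{H\}$, $W=S_3$ and $R=\Omega$. Condition \eqref{coprime} fails, but the triple is not exceptional. Rename the alternatives as the elements of $\mathbb Z_3$, and let the letter $a$ stand for the ranking $a\succ a+1\succ a+2$. Consider the class of the $90$ profiles in which each letter occurs twice. On this double Condorcet cycle every anonymous and neutral {\sc scc} selects all three alternatives, so no anonymous and neutral choice is possible.

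Here $\Gamma\cong\mathbb Z_3$ and the three mirrors are conjugate, so Case 3 of Proposition \ref{anon} applies, with $\theta(a)=-a$. Given a profile $w$, subtract $w_1$ from the other five letters and read them cyclically, starting from the unique $0$. One of six necklaces appears, and we may define $c$ as follows.
\[
\begin{array}{c|cccccc}
\mbox{necklace}&01122&02211&01212&01221&02121&02112\\
\hline
c&0&0&1&1&2&2
\end{array}
\]
The winner is $w_1+c$, and the choice is extended to the reversed class by neutrality. Each of the six individuals obtains their first, second and third alternative at exactly $30$ of the $90$ profiles. Had individual $1$ been appointed to break ties, that individual would have obtained their first alternative at all $90$ profiles, and each of the others at only $18$.

\vspace{8mm}
\noindent{\Large\bf References}
\vspace{2mm}

\noindent Bartholdi, L., Hann-Caruthers, W., Josyula, M., Tamuz, O., Yariv, L., 2021. Equitable voting rules. Econometrica 89, 563-589.
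\vspace{2mm}

\noindent Bhatnagar, A., 2020. Voting rules that are unbiased but not transitive-symmetric. The Electronic Journal of Combinatorics 27(1), P1.4.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2016. Resolute refinements of social choice correspondences. Mathematical Social Sciences 84, 37-49. arXiv:1506.06069.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2021. Breaking ties in collective decision-making. Decisions in Economics and Finance 44, 411-457.
\vspace{2mm}

\noindent Dhar, M., Mittal, K., Thomas, C., 2026. Existence of fair resolute voting rules. arXiv:2602.13894.
\vspace{2mm}

\noindent Do\u{g}an, O., Giritligil, A.E., 2022. Anonymous and neutral social choice: a unified framework for existence results, maximal domains and tie-breaking. Review of Economic Design 26(3).
\vspace{2mm}

\noindent Ihringer, F., Kupavskii, A., 2017. Regular intersecting families. arXiv:1709.10462.
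\vspace{2mm}

\noindent Moulin, H., 1983. {\it The Strategy of Social Choice}. North-Holland, Amsterdam.
\vspace{2mm}

\noindent Ozkes, A.I., Sanver, M.R., 2021. Anonymous, neutral, and resolute social choice revisited. Social Choice and Welfare 57, 97-113.
\vspace{2mm}

\noindent Packel, E.W., 1980. Transitive permutation groups and equipotent voting rules. Mathematical Social Sciences 1, 93-100.
\vspace{2mm}

\noindent Xia, L., 2022. Most equitable voting rules. arXiv:2205.14838.

\end{document}
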